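\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\T}{^{\,T}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cvgp}{\overset{p}{\longrightarrow}}
\newcommand{\cvgd}{\overset{d}{\longrightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\title[Extent of instability and critical order]{Optimal tests for the extent of instability and the critical order of a nearly-unstable autoregression}
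\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns autoregressions whose spectral radius is $1-c/n^{\alpha}$, with $0<\alpha<1$. For a fixed order and a single root near the unit circle, Badreau and Pro\"ia gave a chi-square test of $\alpha=\alpha_0$ and proved it consistent for $\alpha_0<\alpha<2\alpha_0$. We study a bilateral test that needs only a finite variance, tolerates several roots near the circle, and lets the order $p_n$ grow. We find its limit law under the null and under local and fixed alternatives on both sides. The power is governed by the critical order $p_n^*=(1-\alpha_0)\,n^{\alpha_0}\ln n/(2c)$. Below it, every $\alpha\neq\alpha_0$ is detected, the one-sided tests attain the Gaussian power envelope, and $\alpha$ has an asymptotically normal estimator. Above it, no valid test has nontrivial power against a low-order Gaussian process with $\alpha<\alpha_0$, and we compute the best possible power throughout the transition. In contrast, $\alpha>\alpha_0$ stays detectable up to almost linear orders.
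\end{abstract}

\maketitle

\begin{center}
\textbf{Keywords}: Nearly unstable process, Growing order, Power envelope, Blaschke product.

\textbf{Mathematics Subject Classification}: 62M10 - 62F03 - 62F05 - 62F12.
\end{center}

\section{Introduction and Motivation}

This paper is about measuring the distance between a stable autoregression and a unit root. The test of \citet{DickeyFuller79} asks whether this distance is zero. Since the short-run dynamics are unknown, \citet{SaidDickey84} let the number of lags grow with the sample size, as \citet{Berk74} had done for stable series under $p^3/n\to0$. \citet{ChangPark02} reached $p=o(\sqrt n)$, and \citet{PaparoditisPolitis18} explained why each added lag costs power.

\smallskip

Triangular models give a finer description of the neighborhood of the unit root. In the first-order case, \citet{ChanWei87} treated a root $1-c/n$, while \citet{GiraitisPhillips06} and \citet{PhillipsMagdalinos07} obtained Gaussian limits for a root $1-c/n^{\alpha}$, $0<\alpha<1$. \citet{Phillips23} estimated $\alpha$ from a first-order regression, and \citet{ChongMies25} studied efficiency in the Gaussian AR$(1)$ model. Inference that is uniform in the degree of persistence was developed, at a fixed order, by \citet{Mikusheva07}, \citet{HolbergDitlevsen23}, \citet{MagdalinosPetrova25} and \citet{AndrewsEtAl26}, among others.

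\smallskip

Our starting point is the main theorem of \citet[Thm.~2.3]{BP}. These authors consider an AR$(p)$ process with $p$ fixed and a noise with a moment of order $2+\nu$. The companion matrix has spectral radius $1-c/n^\alpha$ and converges to a matrix with distinct nonzero eigenvalues, exactly one of which is on the unit circle. Their statistic has a $\chi_1^2$ limit when $\alpha=\alpha_0$ and diverges when $\alpha_0<\alpha<2\alpha_0$. They leave open the other values of $\alpha$, the construction of a bilateral test, and the case of a growing order, which is needed for ARMA processes.

\smallskip

We ask how well $\alpha$ can be tested in a model of order $p_n$, and up to which order it can be tested at all. The answer involves
\begin{equation}\label{Crit}
p_n^*=\frac{1-\alpha_0}{2c}\,n^{\alpha_0}\ln n .
\end{equation}
Take a Gaussian process of the above type with $\alpha<\alpha_0$, and embed it in a model of order $p_n=p_n^*-t\,n^{\alpha_0}+O(1)$. We show that the largest limiting power of a test of level $\epsilon$ is
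\[
\dP\big(\cN(\sqrt{2c}\,e^{ct},1)>\zeta_\epsilon\big),
\]
where $\zeta_\epsilon$ is the standard normal quantile of order $1-\epsilon$, and that a least-squares $t$-ratio attains it. The power thus falls from $1$ to $\epsilon$ in a window of width $n^{\alpha_0}$ around $p_n^*$.

The mechanism is known in system identification: the asymptotic variance of an estimated stable pole grows exponentially with the model order, see \citet{MartenssonHjalmarsson09}. Such formulas let $n$ tend to infinity first. Here both limits are taken together, and $p_n^*$ exceeds $\sqrt n$ on the whole range $\alpha_0\geq1/2$ used in practice by \citet{BP}. Section~\ref{SecTest} states the results and Section~\ref{SecEx} applies them to fixed orders and ARMA processes. Section~\ref{SecConclu} lists open points, and the proofs are in Section~\ref{SecProofs}.

\section{A Bilateral (Quasi-)Unit Root Test}\label{SecTest}

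Let $p=p_n\geq1$ and $\Phi_{n,k}\T=(X_{n,k},\ldots,X_{n,k-p+1})$. We observe $\Phi_{n,0}$ and
\begin{equation}\label{Model}
X_{n,k}=\theta_n\T\,\Phi_{n,k-1}+\veps_k,\qquad 1\leq k\leq n .
\end{equation}
The companion matrix $A_n$ has eigenvalues $\lambda_{n,1},\ldots,\lambda_{n,p}$, which may be repeated, complex or zero, and spectral radius $\rho(A_n)<1$. Put
\[
\Theta_n(z)=1-\sum_{i=1}^p\theta_{n,i}z^i,\qquad
\Lambda_n(z)=z^p\,\Theta_n(1/z)=\prod_{j=1}^p(z-\lambda_{n,j}),\qquad
b_n=\frac{\Lambda_n}{\Theta_n}.
\]
The constant $c>0$ and the sign $s=\pm1$ of the root under test are given. For $0<\alpha_0<1$, let
\begin{equation}\label{TestPoint}
\rho_{n,0}=1-\frac{c}{n^{\alpha_0}}\qquad\text{and}\qquad x_n=s\,\rho_{n,0}.
\end{equation}
The null hypothesis $\cH_0$: ``$\alpha=\alpha_0$'' means that $x_n$ is an eigenvalue of $A_n$ and that $\rho(A_n)=\rho_{n,0}$.

Integrals over the unit circle $\dT$ are taken with respect to the uniform probability. We measure the complexity of the model through
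\[
\tau_n(z)=\sum_{j=1}^p\frac{1-|\lambda_{n,j}|^2}{|z-\lambda_{n,j}|^2},\qquad
\kappa_n=\max_{\dT}\tau_n,\qquad
\delta_n=\int_{\dT}\frac{\tau_n(z)}{|z-x_n|}.
\]
The function $\tau_n$ has mean $p$ on $\dT$. It also appears in the variance of autoregressive spectral estimates, see \citet{XieLjung04}. Our hypotheses are the following.

\begin{itemize}
\item[(A1)] \textit{Noise and initial value.} The $\veps_k$ are i.i.d.\ and centered, with variance $0<\sigma^2<\infty$. Either $(X_{n,k})_k$ is the stationary solution of \eqref{Model}, or $\Phi_{n,0}$ is independent of the noise and $\Phi_{n,0}\T\Gamma_n^{-1}\Phi_{n,0}=O_p(1)$, where $\sigma^2\Gamma_n$ is the stationary covariance of $\Phi_{n,k}$.
\item[(A2)] \textit{Global complexity.} $\kappa_n(\ln n)^7=o(n)$.
\item[(A3)] \textit{Complexity near the tested root.} $(1-|x_n|)\,\delta_n^2=o(n)$.
\end{itemize}
Since $\Gamma_n\geq4^{-p}I_p$, any tight initial value independent of the noise is allowed when $p$ is fixed.

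Let $S_n=\sum_{k=0}^{n-1}\Phi_{n,k}\Phi_{n,k}\T$, let $\wh\theta_n$ be the least-squares estimator and let $\wh\sigma_n^2$ be the mean squared residual. We write $\wh A_n$, $\wh\Theta_n$ and $\wh\Lambda_n$ for the plug-in estimators. With $L(x)\T=(x^{p-1},\ldots,x,1)$, our statistic is
\begin{equation}\label{DefZ}
Z_n(x)=\frac{-s^p\,\wh\Lambda_n(x)}{\wh\sigma_n\sqrt{L(x)\T S_n^{-1}L(x)}} .
\end{equation}
We will see that it is defined with probability tending to one. It comes from the regression used by \citet{BP}. Indeed, regress $X_{n,k}$ on $X_{n,k-1}$ and on $X_{n,k-i}-xX_{n,k-i-1}$, $1\leq i<p$. Evaluating the fitted polynomial at $1/x$ shows that the first coefficient is
\begin{equation}\label{DefV}
\wh v_n=x-x^{1-p}\,\wh\Lambda_n(x),
\end{equation}
so that $sZ_n(x)$ is the usual $t$-ratio of $\wh v_n-x$.

\begin{thm}\label{ThmGen}
Let $x_n$ be given by \eqref{TestPoint}, or be any deterministic real sequence with $|x_n|\leq1-1/n$. Under \textup{(A1)--(A3)},
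\[
Z_n(x_n)=\mu_n+N_n+o_p(1+|\mu_n|)\qquad\text{with}\qquad
\mu_n=-s^p\sqrt{n(1-x_n^2)}\,\frac{b_n(x_n)}{\sqrt{1-b_n(x_n)^2}},
\]
where $N_n\cvgd\cN(0,1)$. In particular, $Z_n^2(x_n)\cvgd\chi_1^2$ under $\cH_0$.
\end{thm}
\begin{proof}See Section~\ref{SecPfGen}.\end{proof}

We always have $\kappa_n\leq2p/(1-\rho(A_n))$ and $\delta_n\leq p/(1-|x_n|)$. Hence the null limit holds for $p=o(n^{(1-\alpha_0)/2})$ whatever the other roots are, even if they all equal $x_n$. Much larger orders are allowed when one root alone carries the instability.

\subsection{One root carries the instability}

From now on $x_n$ is given by \eqref{TestPoint}.

\begin{itemize}
\item[(A4)] \textit{Dominant root.} $\Theta_n(z)=(1-s\rho_nz)B_n(z)$, where $\rho_n=1-c/n^{\alpha_n}$ and $\alpha_n$ stays in a compact subset of $(0,1)$. For some $M\geq1$ and all large $n$,
\[
M^{-1}\leq|B_n(z)|\leq M\qquad\text{whenever}\qquad|z|\leq1/\min(\rho_n,\rho_{n,0}).
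\]
\end{itemize}
The hypotheses of \citet{BP} on $A_n$ imply (A4) for all $\alpha$ and $\alpha_0$, because $B_n$ then converges to a polynomial without zeros in the closed unit disc. In general, $B_n$ may have any degree up to $p-1$ and need not converge. Define
\begin{equation}\label{DefNu}
\omega_n=\rho_{n,0}^{\,p-1}\,\frac{B_n(1/x_n)}{B_n(x_n)},\qquad
\nu_n=\omega_n\sqrt{2c\,n^{1-\alpha_0}}\,\tanh\frac{(\alpha_n-\alpha_0)\ln n}{2},\qquad
t_n=\frac{p_n^*-p_n}{n^{\alpha_0}} .
\end{equation}
The factor $\omega_n\in(0,1]$ is the price of the lags. It is of exact order $\rho_{n,0}^{\,p}$, and it tends to $1$ if $p=o(n^{\alpha_0})$. We consider all orders such that
\begin{equation}\label{Range}
p_n\ln n=o\big(n^{(1+\alpha_0)/2}\big),
\end{equation}
a range that extends beyond $p_n^*$ by a power of $n$.

\begin{thm}\label{ThmTest}
Assume \textup{(A1)}, \textup{(A4)} and \eqref{Range}. If $\nu_n\to\nu\in\dR$, then
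\[
Z_n(x_n)\cvgd\cN(\nu,1),
\]
and if $\nu_n\to\pm\infty$, then $Z_n(x_n)\cvgp\pm\infty$. In particular, $Z_n^2(x_n)\cvgd\chi_1^2$ when $\alpha_n=\alpha_0$. For every fixed $\alpha_n=\alpha\neq\alpha_0$, we have $Z_n^2(x_n)\cvgp+\infty$ if and only if $t_n\to+\infty$.
\end{thm}
\begin{proof}See Section~\ref{SecPfTest}.\end{proof}

The asymptotically normal quantity $\wh\alpha_n(\alpha)$ of \citet[Thm.~2.2]{BP} depends on the unknown $\alpha$. Below the critical order, the first-order estimator of \citet{Phillips23} has the following extension, which does not.

\begin{thm}\label{ThmEst}
Assume \textup{(A1)} and \textup{(A4)} with $\alpha_n=\alpha_0=\alpha$, and let $p_n\leq(1-\eta)p_n^*$ for some $\eta>0$. Then
\[
\wh\alpha_n=\frac{\ln c-\ln(1-\rho(\wh A_n))}{\ln n}
\quad\text{satisfies}\quad
\omega_n(\ln n)\sqrt{n^{1-\alpha}}\,(\wh\alpha_n-\alpha)\cvgd\cN(0,2/c).
\]
\end{thm}
\begin{proof}See Section~\ref{SecPfEst}.\end{proof}

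\subsection{The power envelope and the critical order}

We now show that the loss $\omega_n$ cannot be avoided. For the next two statements, the noise is Gaussian and $\Phi_{n,0}=0$. Given $(p_n)$, a sequence of tests is called \textit{valid} at level $\epsilon\in(0,1)$ if its rejection probability has upper limit at most $\epsilon$ along every sequence of models of order $p_n$ satisfying $\cH_0$, (A2) and (A3). The tests may use the value of $\sigma$. By Theorem~\ref{ThmGen}, the rejection regions $\{Z_n(x_n)>\zeta_\epsilon\}$ and $\{Z_n(x_n)<-\zeta_\epsilon\}$ are valid.

\begin{thm}\label{ThmEnv}
Assume \eqref{Range} and consider alternatives satisfying \textup{(A4)} with $\nu_n\to\nu\in\dR$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $p_n\leq(1-\eta)p_n^*$ for some $\eta>0$;
\item[(b)] $\alpha_n<\alpha_0$ and $\deg B_n=o(n^{\alpha_0})$.
\end{itemize}
Then the power of any valid sequence of tests has upper limit at most $\dP(\cN(|\nu|,1)>\zeta_\epsilon)$. The bound is attained by $\{Z_n(x_n)>\zeta_\epsilon\}$ if $\nu\geq0$, and by $\{Z_n(x_n)<-\zeta_\epsilon\}$ if $\nu\leq0$.
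\end{thm}
\begin{proof}See Section~\ref{SecPfEnv}.\end{proof}

\begin{cor}\label{CorCrit}
Assume \eqref{Range} and $t_n\to t\in[-\infty,+\infty]$. Against alternatives satisfying \textup{(A4)} with a fixed $\alpha<\alpha_0$ and $\deg B_n=o(n^{\alpha_0})$, the largest limiting power of a valid sequence of tests is
\[
\dP\big(\cN(\sqrt{2c}\,e^{ct},1)>\zeta_\epsilon\big).
\]
It equals $1$ for $t=+\infty$ and $\epsilon$ for $t=-\infty$.
\end{cor}
\begin{proof}See Section~\ref{SecPfEnv}.\end{proof}

\begin{rem}
In case (a), the bound only uses validity on null models that satisfy (A4). In case (b), the least favorable null model has spectral radius exactly $\rho_{n,0}$, but it uses its many other roots to hide the dominant one and need not satisfy (A4). The corollary therefore concerns tests of the spectral radius that do not assume a bound such as (A4) under the null.
\end{rem}

Beyond $p_n^*$, the statistic $Z_n$ is also blind to $\alpha>\alpha_0$. On that side there is a remedy, because roots of modulus at most $\rho_{n,0}$ cannot imitate a much more persistent one. Let
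\[
R_n=\sum_{k>h_n}\frac{s^k}{k}\,\mathrm{tr}\big(\wh A_n^{\,k}\big)\qquad\text{with}\qquad h_n=\Big\lceil\frac{2\ln n}{1-\rho_{n,0}}\Big\rceil,
\]
and set $R_n=+\infty$ if $\rho(\wh A_n)\geq1$.

\begin{prop}\label{PropUp}
Assume \textup{(A1)}. If \textup{(A2)} holds and $\rho(A_n)\leq\rho_{n,0}$, then $R_n\cvgp0$. If \textup{(A4)} holds with a fixed $\alpha>\alpha_0$ and $p_n(\ln n)^7=o(n)$, then $R_n\cvgp+\infty$.
\end{prop}
\begin{proof}See Section~\ref{SecPfUp}.\end{proof}

Consequently, the test that rejects when $Z_n(x_n)>\zeta_\epsilon$ or $R_n>1$ is valid. It attains the envelope in case (a) for $\nu\geq0$, and it is consistent against every $\alpha>\alpha_0$ under (A4) on the whole range \eqref{Range}.

\section{Examples}\label{SecEx}

\subsection{On processes of fixed order}

For fixed $p$ we have $t_n\to+\infty$ and $\omega_n\to1$. Theorem~\ref{ThmTest} then gives the null limit and consistency against all $\alpha\neq\alpha_0$ with two moments only. For $\alpha_n=\alpha_0+h\,n^{-(1-\alpha_0)/2}/\ln n$, the limit is $\cN(h\sqrt{c/2},1)$.

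We can also settle the behavior of the original statistic of \citet{BP}. With $\wh v_n$ given by \eqref{DefV} at $x=x_n$, it reads
\[
\wt Z_n^{\,2}=\frac{c\,\wh\pi_n^2}{2}\,n^{1-\alpha_0}\ln^2\frac{1-s\wh v_n}{1-\rho_{n,0}},
\]
with the value $+\infty$ when the logarithm is undefined. Here $\wh\pi_n^{-2}=\prod_{j\geq2}|1-\wh\lambda_{n,j}|^2$ involves the non-dominant eigenvalues of $\wh A_n$. Their simulations suggested that it might stabilize when $\alpha<\alpha_0$. Asymptotically it does not.

\begin{prop}\label{PropBP}
If $p$ is fixed and \textup{(A1)} and \textup{(A4)} hold with a fixed $\alpha\neq\alpha_0$, then $\wt Z_n^{\,2}\cvgp+\infty$.
\end{prop}
\begin{proof}See Section~\ref{SecPfEx}.\end{proof}

\subsection{On ARMA processes}

\begin{prop}\label{PropARMA}
Let $(X_{n,k})_k$ be the stationary solution of $X_{n,k}=s\rho_nX_{n,k-1}+V_k$, with $\rho_n$ as in \textup{(A4)}, where $(V_k)$ is a fixed causal and invertible ARMA process driven by a noise as in \textup{(A1)}. If $p_n/\ln n\to\infty$, the conclusions of Theorems~\ref{ThmTest} and~\ref{ThmEst} hold on their respective ranges of $p_n$, with $\omega_n=\rho_{n,0}^{\,p_n}$.
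\end{prop}
\begin{proof}See Section~\ref{SecPfEx}.\end{proof}

Thus any order with $\ln n\ll p_n\ll n^{\alpha_0}$ gives the same local power as in the first-order model. The critical order can be small. For $c=1$ and $\alpha_0=1/4,\,1/2,\,3/4$, formula \eqref{Crit} gives about $5,\,12,\,18$ at $n=100$, and $15,\,55,\,154$ at $n=1000$. These are values of an asymptotic formula, not simulation results.

\section{Conclusion and Perspectives}\label{SecConclu}

When one root carries the instability, lags are free as long as $p\ll n^{\alpha_0}$. After that they shrink the signal exponentially, and at $p_n^*$ a lack of persistence ceases to be detectable, while an excess of persistence remains so. Several points are left open. We do not claim that (A2) and (A3) are necessary for the null limit. The envelope is Gaussian, and other noise laws may allow more power. We have not found the envelope for $\alpha_n\downarrow\alpha_0$ at or beyond the critical order. Deterministic trends and the explosive side are not treated. Finally, $c$ is given, as in the theorem of \citet{BP}, since at a given $n$ the law of the data depends on $(c,\alpha)$ only through $c/n^\alpha$.

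\section{Technical Developments}\label{SecProofs}

We drop the index $n$ where possible and write $\rho_0=\rho_{n,0}$, $q=p-1$ and $\ell=\ln n$. We take $n$ large and, by scale invariance, $\sigma=1$. Constants $C$ do not depend on $n$. In the second case of (A1), modifying $\Phi_0$ on an event of arbitrarily small probability allows us to assume $\Phi_0\T\Gamma^{-1}\Phi_0\leq C$. Note that $\kappa\geq p$ and $\kappa\geq1/(1-\rho(A))$.

The idea is to view the regression in a space of rational functions and to invert the empirical covariance in a weighted norm concentrated near $x$. Inverting Toeplitz-type systems in a norm adapted to the problem goes back to \citet{Baxter63}.

\subsection{Known results}

Let $\ip FG=\int_\dT F\overline G$, let $H^2$ be the Hardy space and let $P_+$ be the orthogonal projection of $L^2(\dT)$ onto it.

\smallskip\noindent\textit{Model spaces} \citep{GarciaEtAl16}. The function $b$ is a finite Blaschke product, so $|b|=1$ on $\dT$, and
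\[
\cK=\{Q/\Theta:\ \deg Q<p\}=H^2\ominus bH^2 .
\]
The orthogonal projection onto $\cK$ is $PF=P_+F-bP_+(\overline bF)$, and $P(zPF)=P(zF)$ for $F\in H^2$. The reproducing kernel is $K_y(z)=(1-\overline{b(y)}b(z))/(1-\overline yz)$. Its diagonal on $\dT$ is $|b'|=\tau$, that is,
\begin{equation}\label{Extremal}
\tau(z)=\max\{|f(z)|^2:\ f\in\cK,\ \|f\|_2=1\},\qquad z\in\dT .
\end{equation}

\smallskip\noindent\textit{Classical inequalities} \citep{Zygmund02}. For $r\geq2$, $\|P_+F\|_r\leq Cr\|F\|_r$ (M.~Riesz). The Fourier partial sum of order $h\geq2$ of $F$ is bounded by $C(\ln h)\|F\|_\infty$. If $\deg Q\leq d$ and $R>0$, Bernstein's inequality and the maximum principle give
\begin{equation}\label{Bern}
|Q'(z)|\leq\frac dR\,\max\Big(1,\frac{|z|}R\Big)^{d-1}\max_{|y|=R}|Q(y)| .
\end{equation}

\smallskip\noindent\textit{Random sums} \citep[Ch.~8]{FoucartRauhut13}. Let $(\veps_k')$ be an independent copy of the noise and let $(\eta_k)$ be independent random signs. For coefficients in a finite-dimensional normed space, decoupling and symmetrization give
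\[
\dE\Big\|\sum_{i<k}a_{ik}\veps_i\veps_k\Big\|\leq4\,\dE\Big\|\sum_{i<k}a_{ik}\veps_i\veps_k'\Big\|,\qquad
\dE\Big\|\sum_ia_i\veps_i\Big\|\leq2\,\dE\Big\|\sum_ia_i\eta_i\veps_i\Big\| .
\]
For scalars and $r\geq2$, Khintchine's inequality is $(\dE|\sum a_i\eta_i|^r)^{1/r}\leq C(r\sum|a_i|^2)^{1/2}$.

\subsection{Technical lemmas}

In this subsection we assume (A1), (A2) and $|x|\leq1-1/n$. Set
\[
r=2\lceil\ell\rceil,\qquad m=\lceil9\kappa\ell\rceil\leq n,\qquad w(z)=\frac1{|z-x|},\qquad\|F\|_w^2=\int_\dT|F|^2w .
\]
On $\dT$ we have $1/2\leq w\leq n$, and $\int_\dT w\leq C\ell$. By \textit{the three norms} we mean $\|\cdot\|_2$, $\|\cdot\|_r$ and $\|\cdot\|_w$.

\begin{lem}\label{LemProj}
\begin{itemize}
\item[(i)] In each of the three norms, $\|P_+F\|+\|PF\|\leq C\ell\|F\|$.
\item[(ii)] For $f\in\cK$, $\|f\|_\infty\leq C\|f\|_r$.
\item[(iii)] For $F\in H^2$, $\|P(z^mF)\|_\infty\leq Cn^{-3/2}\|F\|_2$.
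\item[(iv)] If any two stable models of the same order satisfy $M^{-1}\leq|\wt\Theta/\Theta|\leq M$ on $\dT$, then $\wt\tau\leq M^4\tau$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Since $|b|=1$, it suffices to treat $P_+$, and only the weighted norm needs a proof. We use the argument of \citet{HelsonSzego60}. Let $H(z)=(1-xz)^{-(1-1/\ell)}$ and $\gamma=\sin(\pi/(2\ell))\geq1/\ell$. On $\dT$, $w/|H|=w^{1/\ell}\in[1/2,e]$ and $\cos(\arg H)\geq\gamma$, so that $\big||H|-\gamma H\big|\leq\sqrt{1-\gamma^2}\,|H|$. Write $F_+=P_+F$ and $F_-=F-F_+$, and let $a_\pm$ be their norms in $L^2(|H|)$. By analyticity, $\int_\dT F_+\overline{F_-}H=0$. Hence $|\int_\dT F_+\overline{F_-}|H||\leq\sqrt{1-\gamma^2}\,a_+a_-$ and
\[
\int_\dT|F|^2|H|\geq a_+^2+a_-^2-2\sqrt{1-\gamma^2}\,a_+a_-\geq\gamma^2a_+^2 .
\]

(ii) The function $f^{r/2}$ lies in the model space of $b^{r/2}$, for which $\tau$ is multiplied by $r/2$. By \eqref{Extremal}, $\|f\|_\infty^r\leq(r\kappa/2)\|f\|_r^r$, and $(r\kappa/2)^{1/r}\leq C$ because $\kappa\leq n$.

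(iii) Let $R=1+1/(2\kappa)$. As $R-1\leq(1-\rho(A))/2$, we have $|1-\overline\lambda_jRz|\geq|z-\lambda_j|/2$ for $z\in\dT$, and so
\[
|b(Rz)|^2=\prod_{j=1}^p\Big(1+\frac{(R^2-1)(1-|\lambda_j|^2)}{|1-\overline\lambda_jRz|^2}\Big)\leq e^{4(R^2-1)\kappa}\leq e^5 .
\]
By Cauchy's estimates, the Taylor coefficients of $b$ of index larger than $m$ have absolute sum at most $C\kappa R^{-m}\leq Cn^{-2}$. Only these coefficients contribute to $P(z^mF)=b\,(I-P_+)(\overline bz^mF)$. Thus $\|P(z^mF)\|_2\leq Cn^{-2}\|F\|_2$, and \eqref{Extremal} concludes.

(iv) The map $f\mapsto f\Theta/\wt\Theta$ is a bijection between the two model spaces that changes moduli on $\dT$ by a factor at most $M$. Apply \eqref{Extremal}.
\end{proof}

Identify a polynomial of degree less than $p$ with its vector of coefficients. For $f=Q/\Theta\in\cK$, we have $\|f\|_2^2=\overline Q\T\Gamma Q$, and we put
\[
Y_k(f)=Q\T\Phi_k=\ip f{\xi_k},\qquad\text{where}\qquad\xi_k=(\Gamma^{-1}\Phi_k)/\Theta\in\cK .
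\]
In particular, $\|\xi_k\|_2^2=\Phi_k\T\Gamma^{-1}\Phi_k$. The backward shift $Df=(f-f(0))/z$ preserves $\cK$, and \eqref{Model} reads $Y_k(f)=f(0)\veps_k+Y_{k-1}(Df)$. Equivalently $\xi_k=P(\veps_k+z\xi_{k-1})$, so that
\begin{equation}\label{Iter}
\xi_k=P\Big(\sum_{i=0}^{j-1}\veps_{k-i}z^i+z^j\xi_{k-j}\Big)
\end{equation}
for $j\leq k$, and for all $j$ in the stationary case. Define
\[
Gf=\frac1n\sum_{k=0}^{n-1}\ip f{\xi_k}\xi_k,\qquad
g=\frac1n\sum_{k=1}^n\veps_k\xi_{k-1},\qquad
\wh f=\frac{\Theta-\wh\Theta}{z\Theta},\qquad
e_n=\frac1n\sum_{k=1}^n\veps_k^2 .
\]
The operator $G$ acts on coefficients as $\Gamma^{-1}S/n$, and the normal equations are $G\wh f=g$. The next identity expresses the low displacement rank of a covariance matrix, in the sense of \citet{KailathEtAl79}.

\begin{lem}\label{LemId}
On $\cK$ we have $G=e_nI+P\cE$, where
\[
\cE f=2\,\mathrm{Re}(zg)\,f+\frac1n\Big[\xi_0\,P_+(\overline{\xi_0}f)-\xi_n\,P_+(\overline{\xi_n}f)\Big].
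\]
\end{lem}

\begin{proof}
For $f,h\in\cK$, expanding $n^{-1}\sum_{k=1}^nY_k(f)\overline{Y_k(h)}$ with the recursion gives
\begin{align*}
\ip{Gf}h-\ip{GDf}{Dh}={}&e_nf(0)\overline{h(0)}+f(0)\ip{zg}h+\overline{h(0)}\ip f{zg}\\
&+n^{-1}\big[\ip f{\xi_0}\ip{\xi_0}h-\ip f{\xi_n}\ip{\xi_n}h\big].
\end{align*}
Apply this to $(D^jf,D^jh)$ and sum over $j\geq0$. The left side telescopes to $\ip{Gf}h$. Since $D^jf(0)$ is the $j$-th Taylor coefficient of $f$, the first three terms sum to $e_n\ip fh+\ip{zgf}h+\ip f{zgh}$. For the last two, use $\ip{D^jf}\xi=\ip f{z^j\xi}$ and $\sum_{j\geq0}\ip f{z^j\xi}z^j=P_+(\overline\xi f)$.
\end{proof}

\begin{lem}\label{LemSize}
We have $\|g\|_2^2=O_p(p/n)$ and, for $k\in\{0,n\}$,
\begin{align*}
\|\xi_k\|_w^2&=O_p(\delta),&\|g\|_w^2&=O_p(\delta/n),\\
\|\xi_k\|_\infty&=O_p(\ell^2\sqrt\kappa),&\|g\|_\infty&=O_p(\ell^{5/2}\sqrt{\kappa/n}).
\end{align*}
\end{lem}

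\begin{proof}
By (A1) and \eqref{Iter}, $\dE|Y_k(f)|^2\leq C\|f\|_2^2$ for all $k$. Taking $f=K_z$ gives $\dE|\xi_k(z)|^2\leq C\tau(z)$ on $\dT$. Orthogonality of martingale increments then gives $\dE|g(z)|^2\leq C\tau(z)/n$. Integration yields the bounds in $\|\cdot\|_2$ and $\|\cdot\|_w$, as well as $\dE\|\xi_k\|_2^2\leq Cp$.

For the uniform bounds, we first claim that
\begin{equation}\label{RandPol}
\dE\Big\|\sum_{k=1}^m\veps_kz^{k-1}\Big\|_r\leq C\sqrt{rm},\qquad
\dE\Big\|\sum_{\substack{1\leq i<k\leq n\\k-i\leq m}}\veps_i\veps_kz^{k-i-1}\Big\|_r\leq Cr\sqrt{nm}.
\end{equation}
For the second sum, decouple, symmetrize both sequences, and condition on $(\veps,\veps')$. Two applications of Khintchine's inequality, with Minkowski's inequality in between, bound the $L^r$ norm over the signs by $Cr(\sum\veps_i^2\veps_k'^2)^{1/2}$ at each $z\in\dT$. This sum has at most $nm$ terms, so Fubini's theorem and Jensen's inequality give the claim. The first sum needs one symmetrization and one application of Khintchine's inequality.

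Lemma~\ref{LemProj}(i)--(iii) shows that, for a bounded $F_1$ and $F_2\in H^2$,
\begin{equation}\label{Split}
\|P(F_1+z^mF_2)\|_\infty\leq C\ell\|F_1\|_r+Cn^{-3/2}\|F_2\|_2 .
\end{equation}
Together with \eqref{RandPol} and \eqref{Iter} for $j=m$, this bounds $\|\xi_n\|_\infty$, and also $\|\xi_0\|_\infty$ in the stationary case. In the other case, $\|\xi_0\|_\infty\leq C\sqrt\kappa$ by \eqref{Extremal}. Finally, \eqref{Iter} gives
\[
ng=P(U+\xi_0U'),\qquad U=\sum_{1\leq i<k\leq n}\veps_i\veps_kz^{k-i-1},\qquad U'=\sum_{k=1}^n\veps_kz^{k-1}.
\]
Split $U$ and $U'$ at degree $m$ and use \eqref{Split}. The high degrees contribute $O_p(n^{-1/2})$, since $\|U\|_2+\|\xi_0\|_\infty\|U'\|_2=O_p(n)$. The low degrees contribute
\[
O_p\big(\ell r\sqrt{nm}+\ell^3\sqrt{\kappa rm}\big)=O_p\big(\ell^{5/2}\sqrt{n\kappa}+\ell^4\kappa\big)=O_p\big(\ell^{5/2}\sqrt{n\kappa}\big).\qedhere
\]
\end{proof}

\begin{lem}\label{LemMain}
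The operator norm of $G-I$ on $\cK$ is $o_p(1)$ for each of the three norms. Moreover:
\begin{itemize}
\item[(i)] $\|\wh f\|_\infty=O_p(\ell^{5/2}\sqrt{\kappa/n})$, $\wh\sigma\cvgp1$ and $\dP(\rho(\wh A)<1)\to1$.
\item[(ii)] If $u\in\cK$ and $|u|\leq2w$ on $\dT$, then $e_n\ip{\wh f}u=\ip gu+O_p(\delta/n)$.
\item[(iii)] If $v\in\cK$ is deterministic with real coefficients and $\|v\|_2=1$, then $\sqrt n\,\ip gv\cvgd\cN(0,1)$.
\end{itemize}
\end{lem}

\begin{proof}
By Lemmas~\ref{LemProj}(i) and~\ref{LemSize}, each operator norm of $P\cE$ is at most
\[
C\ell\|g\|_\infty+\frac{C\ell^2}n\big(\|\xi_0\|_\infty^2+\|\xi_n\|_\infty^2\big)=O_p\big(\ell^{7/2}\sqrt{\kappa/n}+\ell^6\kappa/n\big)=o_p(1).
\]
Since $e_n\to1$, Lemma~\ref{LemId} gives the first claim. Hence, with probability tending to one, $S$ is invertible and $\|\wh f\|\leq2\|g\|$ in each of the three norms.

(i) By Lemma~\ref{LemProj}(ii), $\|\wh f\|_\infty\leq C\|\wh f\|_r\leq C\|g\|_\infty$. Next, $\wh\sigma^2=e_n-\ip{\wh f}g=e_n+O_p(p/n)$. Finally, $\wh\Theta=\Theta(1-z\wh f)$ has no zero in the closed unit disc when $\|\wh f\|_\infty<1$.

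(ii) We have $\ip gu-e_n\ip{\wh f}u=\ip{\cE\wh f}u$. By the Cauchy--Schwarz inequality and Lemma~\ref{LemProj}(i), its modulus is at most
\[
4\|g\|_w\|\wh f\|_w+\frac{C\ell}n\sum_{k\in\{0,n\}}\|\xi_k\|_w\|\xi_k\|_\infty\|\wh f\|_w
=O_p\Big(\frac\delta n\big(1+\ell^3\sqrt{\kappa/n}\big)\Big).
\]

(iii) The martingale $\sqrt n\ip gv=n^{-1/2}\sum_k\veps_kY_{k-1}(v)$ has predictable variation $\ip{Gv}v\cvgp1$. Up to a bounded term, $Y_k(v)$ is a linear combination of the noise whose squared coefficients sum to at most one. Splitting the noise into a centered bounded part and a centered part of small variance shows that the $Y_k(v)^2$ are uniformly integrable in $(n,k)$. Therefore $\Delta_n=\max_{k<n}|Y_k(v)|/\sqrt n\cvgp0$. With $\psi(y)=\dE[\veps_1^2;|\veps_1|>y]$, the conditional Lindeberg sum at level $y>0$ is at most $\ip{Gv}v\,\psi(y/\Delta_n)\cvgp0$. The martingale central limit theorem \citep[Cor.~3.1]{HallHeyde80} applies.
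\end{proof}

\subsection{Proof of Theorem~\ref{ThmGen}}\label{SecPfGen}

Let $J$ reverse the coefficients of the numerator:
\[
Jf(z)=\frac{z^{p-1}Q(1/z)}{\Theta(z)}=z^{-1}b(z)f(1/z)\qquad\text{for }f=Q/\Theta .
\]
On $\dT$, $|Jf(z)|=|f(\overline z)|$, so $J$ is a unitary involution of $\cK$ that preserves $\|\cdot\|_\infty$. Moreover $J\wh f=(\Lambda-\wh\Lambda)/\Theta$. Put $a=b(x)$ and $u=JK_x$. Since $b(z)b(1/z)=1$,
\[
u(z)=\frac{b(z)-a}{z-x},\qquad\|u\|_2^2=\frac{1-a^2}{1-x^2},\qquad\ip fu=Jf(x)=\frac{L(x)\T Q}{\Theta(x)} .
\]
Thus $-\wh\Lambda(x)/\Theta(x)=\ip{\wh f}u-a$ and $nL(x)\T S^{-1}L(x)=\Theta(x)^2\ip{G^{-1}u}u$, where $\Theta(x)>0$. As $|u|\leq2w$, Lemma~\ref{LemMain} gives
\begin{equation}\label{ZExp}
Z_n(x)=(1+o_p(1))\,\frac{-s^p\sqrt n\,\wh\Lambda(x)}{\Theta(x)\|u\|_2}
=(1+o_p(1))\Big[\mu_n+\frac{N_n}{e_n}+O_p\Big(\frac\delta{\sqrt n\|u\|_2}\Big)\Big],
\end{equation}
with $N_n=s^p\sqrt n\ip gu/\|u\|_2\cvgd\cN(0,1)$. Finally, $\|u\|_2^{-2}=1-x^2+\mu_n^2/n$, so
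\[
\frac{\delta^2}{n\|u\|_2^2}=\frac{(1-x^2)\delta^2}n+\frac{\delta^2}{n^2}\,\mu_n^2=o(1+\mu_n^2),
\]
by (A3) and because $\delta\leq C\kappa\ell=o(n)$.\qed

\subsection{Proof of Theorem~\ref{ThmTest}}\label{SecPfTest}

Here and below, we write
\[
\lambda=s\rho,\quad b_\lambda(z)=\frac{z-\lambda}{1-\lambda z},\quad B^*(z)=z^qB(1/z),\quad\beta=\frac{B^*}B,\quad d=\frac{\rho-\rho_0}{1-\rho\rho_0},
\]
so that $\Lambda=(z-\lambda)B^*$ and $b=b_\lambda\beta$. Compare $B$ with the constant $1$, both viewed as models of order $q$. Lemma~\ref{LemProj}(iv) gives $\tau(z)\leq(1-\rho^2)/|z-\lambda|^2+M^4q$. For any test point with $|x|\leq1-1/n$, it follows that
\begin{equation}\label{KD}
\kappa\leq\frac2{1-\rho}+M^4p\qquad\text{and}\qquad\delta\leq\frac1{1-|x|}+Cp\ell .
\end{equation}
Hence \eqref{Range} implies (A2) and (A3). Now $-s^pb(x)=d\omega$, and
\[
\mu_n=\sqrt{n(1-\rho_0^2)}\,\frac{d\omega}{\sqrt{1-d^2\omega^2}},\qquad
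d=(1+o(1))\,\frac{n^{-\alpha_0}-n^{-\alpha_n}}{n^{-\alpha_0}+n^{-\alpha_n}} .
\]
The last ratio is the hyperbolic tangent in \eqref{DefNu}, so $\mu_n=(1+o(1))\nu_n/\sqrt{1-d^2\omega^2}$. If $\nu_n\to\pm\infty$, so does $\mu_n$. If $\nu_n\to\nu\in\dR$, then $d\omega\to0$ and $\mu_n\to\nu$. Theorem~\ref{ThmGen} gives the stated limits.

It remains to evaluate $\omega$. By (A4), $M^{-2}\leq\omega/\rho_0^q\leq M^2$. By \eqref{Bern}, $|B(1/x)-B(x)|\leq2M(1-\rho_0)\deg B$, so
\begin{equation}\label{Omega}
\omega\sim\rho_0^q\qquad\text{if }\deg B=o(n^{\alpha_0}).
\end{equation}
Furthermore,
\begin{equation}\label{Window}
n^{(1-\alpha_0)/2}\rho_0^q\leq(1+o(1))\,e^{ct_n},\quad\text{with equivalence if }p=O(n^{\alpha_0}\ell).
\end{equation}
For a fixed $\alpha\neq\alpha_0$, we thus have $|\nu_n|\to\infty$ if $t_n\to+\infty$. Otherwise $\nu_n$ has a finite limit along a subsequence, on which $Z_n(x)$ is tight.\qed

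\subsection{Proof of Theorem~\ref{ThmEst}}\label{SecPfEst}

Here $\rho=\rho_0$, $p=O(n^\alpha\ell)$ and $\rho^q\geq n^{-(1-\eta)(1-\alpha)/2}/C$. We first show that no spurious root overtakes the dominant one. Let
\[
\rho'=\rho\Big(1-\frac1{2M^2(p+n^\alpha)}\Big).
\]
By (A4), $B^*$ has no zero in $|z|\geq\rho$, and $\rho^q/M\leq|B^*|\leq M\rho^q$ on $|z|=\rho$. Then \eqref{Bern} gives $|B^*|\geq\rho^q/(2M)$ on $\rho'\leq|z|\leq\rho$. So $\Lambda$ has exactly $q$ zeros in $|z|<\rho'$, and on the circle $|z|=\rho'$,
\[
|b|\geq\frac{\rho-\rho'}{1-\rho\rho'}\,\frac{\rho^q}{2M^2}\geq\frac{\rho^q}{C\ell}.
\]
On the same circle, the maximum principle, Lemma~\ref{LemMain}(i) and \eqref{KD} give
\[
|\wh\Lambda-\Lambda|/|\Theta|=|J\wh f|\leq\|\wh f\|_\infty=O_p\big(\ell^3n^{-(1-\alpha)/2}\big)=o_p(\rho^q/\ell).
\]
By Rouch\'e's theorem, with probability tending to one, $\wh\Lambda$ has $q$ zeros in $|z|<\rho'$ and one zero $\wh\lambda$ in $|z|>\rho'$. The latter is necessarily real, and $|\wh\lambda|=\rho(\wh A)$. For $y>\rho'$, the monic polynomial $\wh\Lambda/(z-\wh\lambda)$ has sign $s^q$ at $sy$. Therefore
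\begin{equation}\label{Switch}
s\wh\lambda>y\iff Z_n(sy)>0 .
\end{equation}

Fix $h\in\dR$ and take $y=\rho+h\,\omega^{-1}\sqrt{(1-\rho^2)/n}$. Then $|y-\rho|(p+n^\alpha)=O(\ell\,n^{-\eta(1-\alpha)/2})$ tends to zero. Hence $y>\rho'$ and $1-y\sim1-\rho$, and \eqref{Bern} applied to $B$ and $B^*$ gives $\beta(sy)\sim\beta(\lambda)=s^q\omega$. By \eqref{KD}, Theorem~\ref{ThmGen} applies at the point $sy$, where
\[
\mu_n=(1+o(1))\sqrt{n(1-\rho^2)}\,\frac{(\rho-y)\,\omega}{1-\rho^2}\longrightarrow-h .
\]
With \eqref{Switch}, this proves that $\omega\sqrt{n/(1-\rho^2)}\,(s\wh\lambda-\rho)\cvgd\cN(0,1)$. In particular, $W_n=(s\wh\lambda-\rho)/(1-\rho)\cvgp0$, and $\rho(\wh A)=s\wh\lambda$ with probability tending to one. The result follows from $(\wh\alpha_n-\alpha)\ell=-\ln(1-W_n)=W_n(1+o_p(1))$.\qed

\subsection{Proof of Theorem~\ref{ThmEnv} and Corollary~\ref{CorCrit}}\label{SecPfEnv}

Attainment follows from Theorem~\ref{ThmTest}. For the bound, it is enough to construct a null model $\wt\Lambda$ of order $p$, satisfying (A2) and (A3), such that
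\begin{equation}\label{Goal}
n\|f\|_2^2\to\nu^2,\qquad\text{where}\qquad f=\frac{\Theta-\wt\Theta}{z\Theta},\qquad Jf=\frac{\Lambda-\wt\Lambda}\Theta .
\end{equation}
Indeed, let $\mathcal L_n$ be the likelihood ratio of this model to the alternative. Under the alternative, Lemma~\ref{LemMain} gives
\[
\ln\mathcal L_n=n\ip fg-\frac n2\ip{Gf}f\cvgd\cN(-\nu^2/2,\nu^2).
\]
For every test $\phi_n$ and every $y>0$, we have $\dE\phi_n\leq y\,\wt\dE\phi_n+\dE(1-y\mathcal L_n)_+$. Pass to the limit and minimize over $y$. This gives the Neyman--Pearson bound for testing $\cN(0,1)$ against $\cN(|\nu|,1)$, which is the claim. The difficulty in \eqref{Goal} is to make $x$ the \textit{dominant} zero of $\wt\Lambda$.

\smallskip\noindent\textit{Case (a).} As $\nu_n$ is bounded, \eqref{Window} gives $|d|\leq Cn^{-\eta(1-\alpha_0)/2}$. Hence $1-\rho\sim1-\rho_0$ and $p|x-\lambda|\leq C\ell|d|\to0$. Take the real monic polynomial
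\[
\wt\Lambda=\Lambda-(x-\lambda)\beta(x)B=(z-x)\wt B^*,\qquad
\wt B^*=B^*+(x-\lambda)\frac{B^*-\beta(x)B}{z-x}.
\]
The polynomial $B^*-\beta(x)B$ vanishes at $x$ and is bounded by $(M+M^3)\rho_0^q$ on $|z|\leq\rho_0$. By \eqref{Bern}, its quotient by $z-x$ is bounded there by $Cp\rho_0^q$. Since $|B^*|\geq\rho_0^q/M$ on $|z|=\rho_0$, we get $\wt B^*/B^*\to1$ uniformly on this circle. Put $\wt B(z)=z^q\wt B^*(1/z)$. By the maximum principle, $\wt B/B\to1$ uniformly on $|z|\leq1/\rho_0$. So $\wt\Theta=(1-xz)\wt B$ satisfies (A4) with exponent $\alpha_0$ and constant $2M$, and therefore $\cH_0$, (A2) and (A3). Finally, $Jf=(x-\lambda)\beta(x)/(1-\lambda z)$, so that
\[
n\|f\|_2^2=\frac{n\,d^2\omega^2(1-\rho\rho_0)^2}{1-\rho^2}\longrightarrow\nu^2 .
\]

\smallskip\noindent\textit{Case (b).} Arguing along subsequences and using case (a), we may assume that $p/n^{\alpha_0}\to\infty$, that is, $\rho_0^q\to0$. Let $N=\deg B$ and
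\[
F(z)=\sum_{j=N}^{q-1}(xz)^j,\qquad\text{so that}\qquad\|F\|_2^2=F(x)\sim\frac1{1-\rho_0^2}.
\]
Take
\begin{equation}\label{NullB}
\wt\Lambda(z)=(1-\lambda z)\,B(1/z)\Big[b_\lambda(z)z^q-b_\lambda(x)x^q\,\frac{F(z)}{F(x)}\Big].
\end{equation}
The first term in the bracket produces $\Lambda$. The second produces a real polynomial of degree at most $q$, because $z^N$ divides $F$. So $\wt\Lambda$ is monic of degree $p$, and $\wt\Lambda(x)=0$. For $\rho_0<|z|\leq1$ we have $B(1/z)\neq0$ and, since $\rho<\rho_0$,
\[
|b_\lambda(z)|\geq\frac{|z|-\rho}{1-\rho|z|}>|d|=|b_\lambda(x)|,\qquad
\frac{|F(z)|}{F(x)}\leq\Big(\frac{|z|}{\rho_0}\Big)^q .
\]
Hence $\wt\Lambda$ has no zero in this annulus. On $\dT$ we have $|B(1/z)|=|B(z)|$, so
\[
|Jf|=|d|\,\rho_0^q\,\frac{|F|}{F(x)}\leq3\rho_0^q\longrightarrow0 .
\]
Thus $\wt\Theta/\Theta=1-zf$ tends to $1$ uniformly on the closed unit disc, and the new model is stable. Its spectral radius is therefore exactly $\rho_0$, attained at $x$. By Lemma~\ref{LemProj}(iv), $\wt\tau\leq16\tau$, so (A2) and (A3) hold. Finally, \eqref{Omega} gives $n\|f\|_2^2=n\,d^2\rho_0^{2q}/F(x)\to\nu^2$. This proves the theorem.

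\smallskip

Under the hypotheses of the corollary, \eqref{Omega} and \eqref{Window} give $\nu_n\to-\sqrt{2c}\,e^{ct}$. Apply case (b) if $t<+\infty$, and Theorem~\ref{ThmTest} if $t=+\infty$.\qed

\subsection{Proof of Proposition~\ref{PropUp}}\label{SecPfUp}

By \eqref{KD}, (A2) holds in both cases. For a stable model, $-\ln\Theta(z)=\sum_{k\geq1}\mathrm{tr}(A^k)z^k/k$ on the closed unit disc. Let $R_n^0$ be defined as $R_n$, with $A$ in place of $\wh A$. When $\|\wh f\|_\infty\leq1/2$, the difference $R_n-R_n^0$ is the remainder of order $h_n$ of the Taylor series of $-\ln(1-z\wh f)$ at $z=s$. The bound on partial sums and Lemma~\ref{LemMain}(i) give
\[
|R_n-R_n^0|\leq C\ell\|\wh f\|_\infty=O_p\big(\ell^{7/2}\sqrt{\kappa/n}\big)=o_p(1).
\]
The eigenvalues of modulus at most $\rho_0$ contribute at most $p\rho_0^{h_n}/(h_n(1-\rho_0))\leq p/n^2$ to $|R_n^0|$. This proves the first claim. In the second case, the only other eigenvalue is $s\rho$. It contributes $\sum_{k>h_n}\rho^k/k$, which tends to infinity because $h_n(1-\rho)\to0$.\qed

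\subsection{Proof of Propositions~\ref{PropBP} and~\ref{PropARMA}}\label{SecPfEx}

In Proposition~\ref{PropBP} we have $|\mu_n|\to\infty$, so \eqref{ZExp} gives $\wh\Lambda(x)=\Lambda(x)(1+o_p(1))$. By \eqref{DefV},
\[
\frac{1-s\wh v_n}{1-\rho_0}=1+(n^{\alpha_0-\alpha}-1)\,B(1/x)\,(1+o_p(1)).
\]
Since $B(1/x)\geq1/M$, this ratio stays away from $1$ with probability tending to one. Also $\wh\pi_n^2\geq4^{1-p}$ when $\wh A$ is stable. As $n^{1-\alpha_0}\to\infty$, the statistic diverges.

\smallskip

In Proposition~\ref{PropARMA}, the AR$(\infty)$ filter $B_\infty$ of $(V_k)$ is analytic and without zeros in a neighborhood of a disc $|z|\leq R$, with $R>1$. Let $B$ be its Taylor polynomial of degree $q$. Then $\Theta=(1-\lambda z)B$ satisfies (A4), with $\omega\sim\rho_0^p$. Let $X'$ be the stationary AR$(p)$ process with polynomial $\Theta$ and the same noise. Comparing transfer functions gives $\dE(X_k-X_k')^2\leq Cn^2R^{-2p}$, which is $O(n^{-j})$ for every $j$.

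For $X'$ we have $\Gamma\geq(2M)^{-2}I_p$ and $\mathrm{tr}\,\Gamma=o(n^2)$. By Lemma~\ref{LemMain}, with probability tending to one, the eigenvalues of its matrix $S$ lie in $[1,n^3]$ and $\wh\sigma\geq1/2$. Replacing $X'$ by $X$ therefore changes $S^{-1}$, $\wh\theta$ and $\wh\sigma$ by $O_p(n^{-j})$ for every $j$. Since $1\leq\|L(x)\|^2\leq p$ and $|\Theta|\geq1/(Mn)$ on $\dT$, the same holds for $Z_n(x)$ at any test point and for $\wh f$ in the uniform norm. The proofs of Theorems~\ref{ThmTest} and~\ref{ThmEst} use the data only through these two quantities.\qed

\end{document}
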